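\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\flux}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\restr}{\mathbin{\llcorner}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
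\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The relaxation gap of lifted branched transport problems\\ with interior sources and sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planar branched transport problems with sources and sinks on the boundary of a convex domain can be convexified by functional lifting.
It has been proposed to admit interior sources and sinks by shifting the lifted variable across cuts.
We determine, up to universal constants, how much this relaxation can lose.
For every concave transportation cost $\tau$, the worst ratio between true and relaxed cost among finitely supported data in a set $S$ is comparable to $\sup_m\kappa\tau(m)/\tau(\kappa m)$,
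where $\kappa$ is the supremum of Steiner length over diameter among the finite subsets of $S$.
For $\tau(m)=m^\alpha$ with $0<\alpha<1$ the ratio is therefore bounded if and only if $S$ lies on an Ahlfors regular curve,
and its worst case for $N$ terminals is of order $N^{(1-\alpha)/2}$.
Among data with a single source it is bounded if and only if $\alpha>\frac12$.
For the Steiner problem with terminals that fill the domain, the relaxed cost converges to the perimeter of the domain while the true cost diverges.
\end{abstract}

\section{Introduction}

Branched transport \cite{Xia,MSM}, urban planning \cite{BB}, and the Steiner tree problem \cite{GP} all ask for the cheapest network that carries a source $\mu_+$ to a sink $\mu_-$.
Moving the mass $m$ over a unit distance costs $\tau(m)$ for some concave function $\tau$.
Since the price $\tau(m)/m$ per unit mass falls as $m$ grows, optimal networks bundle the mass and branch, and the optimization problem is nonconvex.

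In the plane, Brancolini, Rossmanith, and Wirth \cite{BRW} wrote the mass flux as the rotated gradient of an image
and convexified the resulting functional by the lifting of Alberti, Bouchitt\'e, and Dal Maso \cite{ABD}.
Dirks and Wirth \cite{DW} developed this into an adaptive finite element method aimed at globally optimal networks.
Their analysis requires $\mu_+$ and $\mu_-$ to lie on the boundary of the domain, a restriction which they argue can be removed.
In \cite[\S\,3.6]{DW} they treat one interior source by means of a cut across which the lifted variables are shifted.
In \cite[\S\,4]{DW} they outline the extension to arbitrary positions, using a fixed backward flux from $\mu_-$ to $\mu_+$ as in \cite{BOO}.

In this work we make that extension precise and determine how far it carries.
For the branched transport and Steiner costs, the boundary can be replaced by any Ahlfors regular curve at the price of a bounded factor.
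On every set that does not lie on such a curve the loss is unbounded.
The reason is that the convex problem may smear the graph of the image over a layer of thickness $c$ above a whole region.
This costs at most $\tau(c)$ per unit length of the \emph{boundary} of the region,
and in return all mass \emph{inside} the region travels at the bulk price $\tau(c)/c$, whether it is bundled or not.
The gain is large if the region contains much more network than boundary.

\subsection{Existing results on the tightness of convex relaxations}

For boundary data, tightness of the lifted problem is conjectured in \cite{DW} and verified there in examples by calibrations.
Several related relaxations are known not to be tight.
Bonafini \cite{Bo} showed this for the multi-material relaxation of the Steiner problem from \cite{MM,BOO},
using the regular pentagon and a competitor that saves about $0.15\%$ (see also \cite[Ex.\,2.2]{BO}).
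Carioni and Pluda \cite{CP} transferred the example to calibrations on covering spaces, a setting that goes back to Brakke \cite{Br}.
Recently Carioni and Patrini \cite{CaPa} proved that the lifted Mumford--Shah functional has a positive gap for crack-tip boundary data.
In the other direction, rounding procedures with a priori bounds are known for labelling problems on graphs \cite{CKR} and for continuous partition problems \cite{LLS}.
We are not aware of an earlier unbounded gap, or of matching upper and lower bounds, for the lifting of \cite{DW}.

The smearing itself is not our idea.
It appears, together with the price $\tau(c)/c$, in \cite[Prop.\,2.2]{DW}, where it shows that the coarea formula fails for the lifted cost.
A smeared subgraph is also the competitor in \cite{CaPa}.
Our rounding argument follows the general pattern of \cite{CKR}, in that labels are quantized at random on a scale set by the distance of the relaxed solution from a binary one.

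\subsection{Contributions of this work}

Let $\mu=\mu_+-\mu_-$ be finitely supported in the closure of a bounded convex domain $\Omega\subset\R^2$.
Denote by $E(\mu)$ the optimal network cost and by $R(\mu)\leq E(\mu)$ the infimum of the lifted convex problem (Definition~\ref{def:convex}).
For a set $S\subset\overline\Omega$ with at least two points and for $K\geq1$ put
\begin{equation}\label{eq:quantities}
\gap_\tau(S)=\sup_{\mu\neq0,\ \spt\mu\subset S}\frac{E(\mu)}{R(\mu)},\qquad
\kappa(S)=\sup_{X\subset S,\ 2\leq\#X<\infty}\frac{\ell(X)}{\diam X},\qquad
\Lambda_\tau(K)=\sup_{m>0}\frac{K\tau(m)}{\tau(Km)},
\end{equation}
where $\ell(X)$ is the length of a Steiner minimal tree of $X$, and let $\Lambda_\tau(\infty)=\sup_K\Lambda_\tau(K)$.
Our main result, Theorem~\ref{thm:gap}, states that
\begin{equation}\label{eq:main}
\tfrac1{17}\,\Lambda_\tau(\kappa(S))\leq\gap_\tau(S)\leq400\,\Lambda_\tau(\kappa(S))
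\end{equation}
for every such $S$ and every concave transportation cost $\tau$. In more detail, we show the following.
\begin{itemize}
\item
We identify $R(\mu)$ for every $\mu$ up to universal constants (Theorem~\ref{thm:value}).
It is comparable to a quantity $E_\infty(\mu)$ which is related to $E(\mu)$ much as the Hausdorff content is related to the Hausdorff measure.
\item
We deduce \eqref{eq:main}.
For the branched transport cost $m^\alpha$ and the Steiner cost, the gap is finite exactly on the subsets of Ahlfors regular curves (Corollary~\ref{cor:ahlfors}).
Its worst case for $N$ terminals is of order $N^{(1-\alpha)/2}$ and $\sqrt N$, respectively (Corollary~\ref{cor:N}).
\item
With a single source, $R(\mu)$ is comparable to the elementary lower bound obtained from circles around the source.
For $\tau(m)=m^\alpha$ the worst gap with $N$ sinks is then of order $N^{1/2-\alpha}$, $\log N$, or $1$,
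according to whether $\alpha$ is below, equal to, or above $\frac12$ (Theorem~\ref{thm:single}).
\item
For the Steiner problem with terminals that fill $\Omega$, the value $R(\mu)$ converges to $\hd^1(\partial\Omega)$.
Every network, however long, then occurs in the level sets of asymptotically optimal solutions of the convex problem (Theorem~\ref{thm:steiner}).
\end{itemize}
Section~\ref{sec:lifting} introduces the convex problem and estimates its value, and Section~\ref{sec:gap} compares this value with the true cost.

\subsection{Preliminaries}

Throughout, $\Omega\subset\R^2$ is nonempty, open, bounded, and convex.
We write $\hd^1$ for the one-dimensional Hausdorff measure, $\restr$ for the restriction and $\|\cdot\|_\M$ for the total variation norm of a measure,
$\chi_A$ for the characteristic function of $A$, $B_r(x)$ for the closed disc, and $\perp$ for the counterclockwise quarter turn.
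Probabilities and expectations are denoted by $\Prob$ and $\Ex$.
For $t\in\R$ we set $1_t=\chi_{(-\infty,t)}$, and for $u:\R^2\to\R$ we set $1_u(x,s)=1_{u(x)}(s)$.

A \emph{convex polygon} $P$ is the convex hull of finitely many points and may be a segment. It satisfies $\hd^1(\partial P)\leq\pi\diam P$.
For finite $X\subset\R^2$, the least length $\ell(X)$ of a compact connected set containing $X$ is attained by a tree of finitely many segments in $\conv X$, a \emph{Steiner minimal tree} \cite{GP,PS}.

\section{Functional lifting with interior sources and sinks}\label{sec:lifting}

We first recall the transport problem and define its lifting.
After collecting some one-dimensional estimates, we determine the value of the lifted problem up to a constant factor.

\subsection{Generalized branched transport}

\begin{definition}[Transportation cost]
By a \emph{transportation cost} we mean a concave, nondecreasing function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau\not\equiv0$.
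Its \emph{price} is $\sigma(m)=\tau(m)/m$ for $m>0$.
\end{definition}

The standard examples are the branched transport cost $\tau^{\mathrm{bt}}(m)=m^\alpha$ with $0<\alpha<1$,
the urban planning cost $\tau^{\mathrm{up}}(m)=\min\{am,m+b\}$ with $a>1$ and $b>0$, and the Steiner cost $\tau^{\mathrm{st}}=\chi_{(0,\infty)}$.
Any transportation cost is subadditive, and its price is positive and nonincreasing. Hence for $c>0$ we have
\begin{align}
\tau(m)\leq\tau(c+m)&\leq\tau(c)+\sigma(c)m&&\text{for all }m\geq0,\label{eq:tangent}\\
\Ex\,\tau(|\Delta|)&\leq\sigma(c)\,|\Ex\Delta|&&\text{for every random variable $\Delta\in c\Z$ that does not change sign.}\label{eq:bulk}
\end{align}

\begin{definition}[Tasks and discrete mass fluxes]
A \emph{task} is a finitely supported signed measure $\mu=\mu_+-\mu_-$ on $\R^2$ with $\mu(\R^2)=0$. The points of its support are its \emph{terminals}.
A \emph{discrete mass flux} is a finite sum $\flux=\sum_em_e\vec e\,\hd^1\restr e$ over nonoverlapping segments $e$ with unit tangents $\vec e$ and signed masses $m_e\in\R$. We set
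\[
\E(\flux)=\sum_e\tau(|m_e|)\hd^1(e),\qquad E(\mu)=\inf\{\E(\flux)\mid\flux\text{ discrete mass flux},\ \dive\flux=\mu\}.
\]
\end{definition}

Both $\E$ and $E$ are subadditive.
If $\spt\mu\subset\overline\Omega$, it suffices to consider fluxes in $\overline\Omega$, as one sees by projecting all vertices onto $\overline\Omega$.
For $\tau(m)=m$ the value $E(\mu)$ is the Wasserstein-1 distance between $\mu_+$ and $\mu_-$, which we denote by $W_1(\mu)$.
It is attained by a discrete mass flux in $\conv\spt\mu$.

\subsection{Lifting across cuts}

Let $\mu$ be a task with terminals $X\subset\overline\Omega$.
Fix a \emph{backward flux}, that is, a discrete mass flux $\flux_-$ in $\overline\Omega$ with $\dive\flux_-=-\mu$. We call its support $\Gamma$ the \emph{cut}.
A \emph{polygonal image} is a function $u:\R^2\to\R$ that vanishes outside $\overline\Omega$ and is locally constant away from finitely many segments.
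By the Poincar\'e lemma, the discrete mass fluxes in $\overline\Omega$ with divergence $\mu$ are exactly the measures
\[
\flux_u=Du^\perp-\flux_-\qquad\text{with $u$ a polygonal image.}
\]
Away from the terminals the backward flux is locally a rotated gradient, so it can be removed by a shift in the lifted variable.

\begin{definition}[Chart]
A \emph{chart} $(U,g)$ consists of an open convex set $U\subset\R^2\setminus X$ and a locally constant function $g:U\setminus\Gamma\to\R$ with $Dg^\perp=\flux_-$ in $U$.
For a function $f$ of $(x,s)\in\R^2\times\R$ we write $f^g(x,s)=f(x,s+g(x))$.
\end{definition}

Every such $U$ carries a function $g$, unique up to a constant.
We have $(1_u)^g=1_{u-g}$ and $D(u-g)^\perp=\flux_u$ in $U$, so in each chart we are in the situation of \cite[\S\,2.2]{DW}.

\begin{definition}[Convex cost functional]\label{def:convex}
Let $\C$ be the set of Borel functions $v:\R^2\times\R\to[0,1]$ that are nonincreasing in $s$ and equal $1_0(s)$ outside $\overline\Omega\times[-M,M]$ for some $M=M(v)$.
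Let $\K$ be the set of fields $\phi:(\R^2\setminus\Gamma)\times\R\to\R^2$ that vanish outside a compact subset of $(\R^2\setminus X)\times\R$,
for which $\phi^g$ extends smoothly to $U\times\R$ in every chart, and which satisfy
\begin{equation}\label{eq:constraint}
\left|\int_{s_1}^{s_2}\phi(x,s)\dd s\right|\leq\tau(s_2-s_1)\qquad\text{for all }x\text{ and }s_1<s_2.
\end{equation}
With $\dive_x$ the pointwise divergence off the cut, we set
\[
\G(v)=\sup_{\phi\in\K}\,-\int_{\R^2\times\R}v\dive_x\phi\dd x\dd s,\qquad R(\mu)=\inf_{v\in\C}\G(v).
\]
\end{definition}

\begin{remark}[Relation to the original formulation]\label{rem:relation}
In each chart $\G$ is the functional of \cite{DW}, integrated by parts.
The third component $\phi^s\geq0$ used there only enforces monotonicity in $s$, which we impose directly.
Smoothness of $\phi^g$ means that the two traces of $\phi$ on an edge of $\flux_-$ differ by a shift in $s$ by the mass of that edge.
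This is the transmission condition of \cite[\S\,3.6]{DW}.
There it is also imposed on $v$, which for interior terminals does not affect our bounds on the gap (Remark~\ref{rem:transmission}).
If $X\subset\partial\Omega$, then $\Omega$ is the domain of a single chart, in which no cut is visible.
\end{remark}

\begin{lemma}[Independence of the cut]\label{lem:gauge}
The value $R(\mu)$ does not depend on the backward flux.
\end{lemma}
\begin{proof}
Any other backward flux has the form $\flux_-+Du_0^\perp$ for a polygonal image $u_0$, and its charts are $(U,g+u_0)$.
Replacing $f(x,s)$ by $f(x,s-u_0(x))$ leaves the expression of $f$ in corresponding charts unchanged.
Up to null sets, this substitution therefore maps $\C$ and $\K$ bijectively onto their counterparts and preserves $\int v\dive_x\phi$.
\end{proof}

For $x,y\notin\Gamma$ with $[x,y]\cap X=\emptyset$ we set $\theta(x,y)=g(y)-g(x)$, where $(U,g)$ is any chart with $[x,y]\subset U$.
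This is the net mass that $\flux_-$ carries across the segment in the direction $(y-x)^\perp$.
Thus $|\theta|\leq\Theta$, where $\Theta$ is the sum of the absolute masses of all edges of $\flux_-$.
If $Q$ is a square whose sides avoid $X$ and whose corners $x_0,\ldots,x_3,x_4=x_0\notin\Gamma$ are numbered counterclockwise, then $\dive\flux_-=-\mu$ gives
\begin{equation}\label{eq:holonomy}
\sum_{i=1}^4\theta(x_{i-1},x_i)=\mu(Q).
\end{equation}

\subsection{The cost of a jump between two profiles}

A \emph{profile} is a nonincreasing function $F:\R\to[0,1]$ that equals $1_0$ outside a bounded set.
Almost everywhere it can be written as $F(s)=\Prob(Z>s)$ for a bounded random variable $Z$, and we then call $F$ the profile of $Z$.
We call a bounded, compactly supported Borel function $\psi:\R\to\R$ \emph{admissible} if $|\int_{s_1}^{s_2}\psi\dd s|\leq\tau(s_2-s_1)$ for all $s_1<s_2$.
For bounded, compactly supported $f$ we define the translation invariant seminorm
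\[
\|f\|_\tau=\sup\left\{\int_\R f\psi\dd s\,\middle|\,\psi\text{ admissible}\right\}.
\]
Since mollification preserves admissibility, smooth $\psi$ suffice.

\begin{definition}[Centre, width, and spread]
For a profile $F$ let $I(F)=[\sup\{F>\frac34\},\inf\{F<\frac14\}]$, and let $\beta(y)=\min\{1,\max\{0,2y-\frac12\}\}$.
The \emph{centre}, \emph{width}, and \emph{spread} of $F$ are
\[
\bar s(F)=\int_\R(\beta\circ F-1_0)\dd s,\qquad w(F)=|I(F)|,\qquad\zeta(F)=\inf_{t\in\R}\|F-1_t\|_\tau.
\]
\end{definition}

Width and spread are invariant under translations of $F$, while $\bar s(F(\cdot+t))=\bar s(F)-t$.
Clearly $|\zeta(F)-\zeta(F')|\leq\|F-F'\|_\tau$.

\begin{lemma}[Estimates for profiles]\label{lem:profiles}
Let $F,F'$ be profiles.
\begin{enumerate}
\item[(a)] If they are the profiles of random variables $Z,Z'$ on a common probability space, then $\|F-F'\|_\tau\leq\Ex\,\tau(|Z-Z'|)$.
\item[(b)] For every bounded interval $J$ of positive length, $\sigma(|J|)\int_J|F-F'|\dd s\leq\|F-F'\|_\tau$.
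\item[(c)] We have $\tau(w(F))\leq4\zeta(F)$.
\item[(d)] If $m=|\bar s(F)-\bar s(F')|>0$, then $\sigma(\max\{m,w(F)+w(F')\})\,m\leq4\|F-F'\|_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For admissible $\psi$ we have $\int(F-F')\psi\dd s=\Ex\int_{Z'}^Z\psi\dd s\leq\Ex\,\tau(|Z-Z'|)$.

(b) Since $\sigma$ is nonincreasing, $\psi=\sigma(|J|)\chi_J\operatorname{sign}(F-F')$ is admissible.

(c) In the interior of $I(F)$ we have $|F-1_t|\geq\frac14$ for every $t$. If $w(F)>0$, apply (b) with $J=I(F)$.

(d) The function $\beta\circ F$ equals $1$ to the left and $0$ to the right of $I(F)$, so $\bar s(F)\in I(F)$.
Hence some interval $J$ of length $m+w(F)+w(F')$ contains $I(F)\cup I(F')$.
As $\beta$ is $2$-Lipschitz, $m\leq2\int_J|F-F'|\dd s$, and (b) yields $\sigma(|J|)m\leq2\|F-F'\|_\tau$.
For $t=\max\{m,w(F)+w(F')\}$ we finally have $\sigma(|J|)\geq\sigma(2t)\geq\sigma(t)/2$.
\end{proof}

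A \emph{skeleton} is a finite family of segments that meet only in endpoints, cover $\Gamma$, and have no terminal in their relative interior.
When finitely many discrete mass fluxes, polygonal images, trees, and polygons are given, we always choose the skeleton such that all their edges are unions of its segments.

\begin{lemma}[Cost of piecewise constant functions]\label{lem:jump}
Let $v\in\C$ be independent of $x$ on each component of the complement of a skeleton.
For each segment $e$ of the skeleton choose a chart around its relative interior, and let $F_e^\pm$ be the profiles $v^g(x,\cdot)$ on its two sides. Then
\[
\G(v)=\sum_e\|F_e^+-F_e^-\|_\tau\,\hd^1(e).
\]
In particular, $\G(1_u)=\E(\flux_u)$ for every polygonal image $u$, and $R(\mu)\leq E(\mu)$.
\end{lemma}
\begin{proof}
Let $n_e$ be the unit normal pointing to the side of $F_e^+$. The divergence theorem gives
\[
-\int v\dive_x\phi\dd x\dd s=\sum_e\int_e\int_\R(F_e^+-F_e^-)(s)\,\phi^g(x,s)\cdot n_e\dd s\dd\hd^1(x).
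\]
Each $\phi^g(x,\cdot)\cdot n_e$ is admissible, which proves one inequality.
For the other take $\phi^g(x,s)=\eta_e(x)\psi_e(s)n_e$ near $e$, with $\psi_e$ smooth and admissible.
Here the cutoffs $0\leq\eta_e\leq1$ have disjoint supports, vanish near all other segments, and equal $1$ on an arbitrarily large portion of $e$.
The last claims follow since $\|1_t-1_{t'}\|_\tau=\tau(|t-t'|)$ by Lemma~\ref{lem:profiles}(a) and (b).
\end{proof}

\subsection{The value of the convex problem}

\begin{definition}[Content of a task]
For a task $\nu\neq0$ with $d=\diam\spt\nu$ we set $H(\nu)=d\,\tau(W_1(\nu)/d)$, and we set $H(0)=0$.
The \emph{content} of a task $\mu$ is
\[
E_\infty(\mu)=\inf\left\{\sum_{i=1}^nH(\mu_i)\,\middle|\,n\geq1,\ \mu_1,\ldots,\mu_n\text{ tasks},\ \mu=\sum_{i=1}^n\mu_i\right\}.
\]
\end{definition}

A dipole has $H(m(\delta_x-\delta_y))=\tau(|m|)|x-y|$, so $E(\mu)$ is the same infimum restricted to decompositions into dipoles.
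In $E_\infty$ every piece is charged as if all its traffic ran through one straight pipe as long as its diameter.
By \eqref{eq:tangent},
\begin{equation}\label{eq:H}
H(\nu)\leq\tau(c)\diam\spt\nu+\sigma(c)W_1(\nu)\qquad\text{for all }c>0.
\end{equation}
The expression $d\,\tau(W/d)$ is nondecreasing in $d$ and in $W$.
Therefore the pieces may be pushed forward by the projection onto any closed convex set containing $\spt\mu$, without increasing $\sum_iH(\mu_i)$.
To a decomposition into nonzero pieces $\mu_i$ in $\overline\Omega$ we associate
\begin{equation}\label{eq:data}
P_i=\conv\spt\mu_i,\quad d_i=\diam P_i,\quad c_i=W_1(\mu_i)/d_i,
\end{equation}
and a discrete mass flux $\flux_i$ in $P_i$ with $\dive\flux_i=\mu_i$ and $\|\flux_i\|_\M=c_id_i$. Then $H(\mu_i)=d_i\tau(c_i)$.

The first of the next two lemmas produces cheap competitors for the convex problem, and the second regularizes an arbitrary competitor.

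\begin{lemma}[Smeared subgraphs]\label{lem:smear}
For $i=1,\ldots,n$ let $\flux_i$ be a discrete mass flux in a convex polygon $P_i\subset\overline\Omega$, and let $c_i>0$.
Assume $\sum_i\flux_i=\flux_u$ for a polygonal image $u$. With independent random variables $Z_i$, uniformly distributed on $[0,c_i)$, set
\[
v(x,s)=\Prob\Big(u(x)+\sum_iZ_i\chi_{P_i}(x)>s\Big).
\]
Then $v\in\C$ and $\G(v)\leq\sum_i\big(\tau(c_i)\hd^1(\partial P_i)+\sigma(c_i)\|\flux_i\|_\M\big)$.
\end{lemma}
\begin{proof}
Obviously $v\in\C$, and Lemma~\ref{lem:jump} applies. Fix a segment $e$ of the skeleton.
The jump of $u-g$ across $e$ is $\sum_im_i$, where $m_i$ is the suitably signed mass of $\flux_i$ on $e$.
Let $\chi_i^\pm$ be the values of $\chi_{P_i}$ on the two sides of $e$, and put
\[
Z_i^-=Z_i,\qquad Z_i^+=Z_i-m_i-c_i\left\lfloor\frac{Z_i-m_i}{c_i}\right\rfloor.
\]
The $Z_i^+$ are again independent and uniform on $[0,c_i)$, so $F_e^\pm$ is the profile of $(u-g)^\pm+\sum_iZ_i^\pm\chi_i^\pm$.
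Lemma~\ref{lem:profiles}(a) and the subadditivity of $\tau$ give
\[
\|F_e^+-F_e^-\|_\tau\leq\sum_i\Ex\,\tau(|\Delta_i|),\qquad\Delta_i=m_i+Z_i^+\chi_i^+-Z_i^-\chi_i^-.
\]
If $e\not\subset P_i$, then $\Delta_i=0$.
If $e\subset\partial P_i$, then $|\Delta_i|\leq c_i+|m_i|$, so that $\tau(|\Delta_i|)\leq\tau(c_i)+\sigma(c_i)|m_i|$ by \eqref{eq:tangent}.
In the remaining case $\chi_i^\pm=1$, and $\Delta_i=-c_i\lfloor(Z_i-m_i)/c_i\rfloor$ lies in $c_i\Z$, does not change sign, and has mean $m_i$.
Thus $\Ex\,\tau(|\Delta_i|)\leq\sigma(c_i)|m_i|$ by \eqref{eq:bulk}.
It remains to multiply by $\hd^1(e)$ and to sum over $e$.
\end{proof}

\begin{lemma}[Mollified competitors]\label{lem:mollify}
For every $v\in\C$ there is a constant $C$, which may also depend on $\tau$ and $\flux_-$, with the following property.
For each $\eps>0$ there exist profiles $F_x$, $x\in\R^2\setminus\Gamma$, and a Borel function $\gamma\geq0$ on $\R^2$
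such that $F_x=1_0$ if $\dist(x,\Omega)>\eps$, such that $\int_{\R^2}\gamma\dd x\leq\G(v)+C\eps$, and such that
\begin{equation}\label{eq:upperGradient}
\|F_y(\cdot+\theta(x,y))-F_x\|_\tau\leq\int_{[x,y]}\gamma\dd\hd^1
\end{equation}
for all $x,y\notin\Gamma$ with $|x-y|\geq\eps$ and $[x,y]\cap X=\emptyset$.
\end{lemma}
\begin{proof}
Let $\rho\geq0$ be a smooth function with unit integral and support in $B_{\eps/2}(0)$, and let $Y=\{\dist(\cdot,X)>\eps\}$.
For $y\in Y$ let $g_y$ define a chart on the open disc of radius $\eps$ around $y$, normalized by $g_y(y)=0$ if $y\notin\Gamma$. Set
\[
F_y=\int\rho(y-x)v^{g_y}(x,\cdot)\dd x,\qquad
\gamma_0(y)=\sup_{|n|=1}\left\|\int\partial_n\rho(y-x)v^{g_y}(x,\cdot)\dd x\right\|_\tau.
\]
For $y\notin Y$ set $F_y=1_0$ and $\gamma_0(y)=0$. If $\dist(y,\Omega)>\eps$, then also $F_y=1_0$ and $\gamma_0(y)=0$.
The value $\gamma_0(y)$ does not depend on the normalization of $g_y$.
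Locally in $Y$ it can thus be computed in one fixed chart, which shows that it is lower semi-continuous on $Y$.

We claim $\int\gamma_0\dd y\leq\G(v)$.
Choose a sequence of pairs $(n_j,\psi_j)$ of unit vectors and smooth admissible functions, with $\psi_1=0$, that is dense in $\R^2\times L^1(\R)$ among all such pairs.
On the bounded set $Y'=\{y\in Y\setminus\Gamma\mid\dist(y,\Omega)\leq\eps\}$ we have $\gamma_0=\sup_{j\geq1}\gamma_j$ for the continuous functions
\[
\gamma_j(y)=\int\partial_{n_j}\rho(y-x)v^{g_y}(x,s)\psi_j(s)\dd x\dd s.
\]
Fix $k$, let $j(y)$ be the smallest index that maximizes $\gamma_j(y)$ among $j\leq k$, and define
\[
\phi(x,s)=\int_{Y'}\rho(y-x)\,\psi_{j(y)}(s-g_y(x))\,n_{j(y)}\dd y.
\]
For any chart $(U,g)$ the difference $g-g_y$ is constant on the intersection of the two domains, since that intersection is convex.
Hence $\phi^g$ is smooth.
The support of $\phi$ is bounded and stays away from $X\times\R$, and \eqref{eq:constraint} holds because $\int\rho=1$. Therefore $\phi\in\K$ and
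\[
\G(v)\geq-\int v\dive_x\phi\dd x\dd s=\int_{Y'}\max_{j\leq k}\gamma_j\dd y.
\]
The claim follows by monotone convergence.

Now consider a segment $[x,y]$ as in the statement.
If it lies in $Y$, its open $\eps$-neighbourhood is the domain of a chart $(U,g)$.
The function $\tilde F_z=\int\rho(z-x')v^g(x',\cdot)\dd x'$ depends smoothly on $z$ near $[x,y]$ and equals $F_z(\cdot+g(z))$ for $z\notin\Gamma$.
Integrating its derivative along the segment gives \eqref{eq:upperGradient} with $\gamma_0$ in place of $\gamma$.
If the segment does not lie in $Y$, then a part of it of length $\eps$ lies in $A=\{\dist(\cdot,X)\leq2\eps\}$.
All $F_z$ are profiles of random variables bounded by $M+\Theta$.
By Lemma~\ref{lem:profiles}(a), the left-hand side of \eqref{eq:upperGradient} is thus at most $C_0=\tau(2M+3\Theta)$.
Consequently $\gamma=\gamma_0+C_0\chi_A/\eps$ has all required properties, with $C=4\pi C_0\#X$.
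\end{proof}

\begin{theorem}[Value of the convex problem]\label{thm:value}
For every transportation cost $\tau$ and every task $\mu$ with support in $\overline\Omega$ we have
\[
\tfrac1{40}E_\infty(\mu)\leq R(\mu)\leq(1+\pi)E_\infty(\mu).
\]
\end{theorem}
\begin{proof}
For the upper bound apply Lemma~\ref{lem:smear} to the data \eqref{eq:data} of a decomposition of $\mu$.
This yields $R(\mu)\leq\sum_i(\pi+1)d_i\tau(c_i)$.

For the lower bound let $v\in\C$ with $\G(v)<\infty$, let $\eps>0$, and take $F_x$ and $\gamma$ from Lemma~\ref{lem:mollify}.
Consider the square grid with nodes $z+\eps\Z^2$, and abbreviate $\gamma_e=\int_e\gamma\dd\hd^1$ for its edges $e$.
The mean of $\eps\sum_e\gamma_e$ over $z\in[0,\eps)^2$ is $2\int\gamma\dd x$.
We can thus fix $z$ such that no node lies on $\Gamma$, no edge meets $X$, and
\begin{equation}\label{eq:grid}
\eps\sum_e\gamma_e\leq2\G(v)+2C\eps.
\end{equation}

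\emph{The centres define dipoles.} For an edge $e$ from $p$ to $q$ set
\[
m_e=\bar s(F_q)-\bar s(F_p)-\theta(p,q),\qquad\mu_e=m_e(\delta_{x_e}-\delta_{y_e}),
\]
where $x_e$ and $y_e$ are the midpoints of the grid cells to the right and to the left of $e$.
The dipole $\mu_e$ does not depend on the orientation of $e$, and only finitely many are nonzero.
By \eqref{eq:holonomy}, $\sum_e\mu_e$ gives the mass $\mu(Q)$ to the midpoint of each cell $Q$.
It therefore differs from $\mu$ by $\#X$ dipoles of length at most $\eps$, so that
\begin{equation}\label{eq:shift}
E_\infty(\mu)\leq E_\infty\Big(\sum_e\mu_e\Big)+\eps\,\tau(\|\mu\|_\M)\,\#X.
\end{equation}
Put $w_e=w(F_p)+w(F_q)$ and $\zeta_e=\max\{\zeta(F_p),\zeta(F_q)\}$.
From \eqref{eq:upperGradient} and Lemma~\ref{lem:profiles}(c) and (d) we obtain
\begin{equation}\label{eq:edge}
|\zeta(F_p)-\zeta(F_q)|\leq\gamma_e,\qquad\tau(w_e)\leq8\zeta_e,\qquad\sigma(\max\{|m_e|,w_e\})\,|m_e|\leq4\gamma_e\ \text{ if }m_e\neq0.
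\end{equation}
Call an edge with $m_e\neq0$ \emph{heavy} if $|m_e|\geq w_e$ and \emph{light} otherwise.
For a heavy edge, $H(\mu_e)=\eps\tau(|m_e|)\leq4\eps\gamma_e$.

\emph{The spreads group the light edges.}
For $t>0$ let $A(t)$ be the finite set of nodes $p$ with $\zeta(F_p)>t$.
For a finite set $A$ of nodes let $b(A)$ be the number of edges with exactly one endpoint in $A$.
The first inequality in \eqref{eq:edge} implies $\int_0^\infty b(A(t))\dd t\leq\sum_e\gamma_e$.
For $k\in\Z$ let $t_k$ minimize $b(A(t))$ over $t\in[2^k,2^{k+1})$. Then
\begin{equation}\label{eq:levels}
\sum_k2^kb(A(t_k))\leq\sum_e\gamma_e.
\end{equation}
A light edge has $w_e>0$ and hence $\zeta_e>0$, so $t_k<\zeta_e\leq t_{k+1}$ for exactly one $k$.
It touches exactly one connected component $A$ of $A(t_k)$ in the grid graph, and we assign it to the pair $(k,A)$.

Let $L$ be the set of edges assigned to a pair $(k,A)$, and assume $L\neq\emptyset$. Put $\nu=\sum_{e\in L}\mu_e$ and $c=\max_{e\in L}w_e$.
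By \eqref{eq:edge} we have $\tau(c)\leq8t_{k+1}\leq32\cdot2^k$.
If $A$ occupies $i$ columns and $j$ rows of the grid, then $b(A)\geq2(i+j)$.
Since $A$ is connected, $\spt\nu$ lies in a rectangle with sides $i\eps$ and $j\eps$, whence $\diam\spt\nu\leq\eps b(A)/2$.
Now \eqref{eq:H} and \eqref{eq:edge} give
\[
H(\nu)\leq16\eps\,2^kb(A)+\sum_{e\in L}\eps\,\sigma(w_e)|m_e|\leq16\eps\,2^kb(A)+4\eps\sum_{e\in L}\gamma_e.
\]
For fixed $k$ the numbers $b(A)$ add up to at most $b(A(t_k))$.
Summing over all pairs $(k,A)$ and all heavy edges, and using \eqref{eq:levels} and \eqref{eq:grid}, we arrive at
\[
E_\infty\Big(\sum_e\mu_e\Big)\leq20\eps\sum_e\gamma_e\leq40\,\G(v)+40C\eps.
\]
We insert this into \eqref{eq:shift} and let $\eps\to0$.
\end{proof}

\begin{remark}[Transmission condition for the primal variable]\label{rem:transmission}
If $X\subset\Omega$, Theorem~\ref{thm:value} remains true when $v^g$ is forbidden to jump across the cut.
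The lower bound was proved for all $v\in\C$.
For the upper bound, project the pieces onto $\conv X$, enlarge the $P_i$ slightly, and bend the edges of the $\flux_i$ slightly,
so that neither $\partial P_i$ nor $\spt\flux_i$ shares a segment with $\Gamma$.
This changes the bound in Lemma~\ref{lem:smear} arbitrarily little, and now $F_e^+=F_e^-$ for all $e\subset\Gamma$.
Sections~\ref{sec:rounding} to~\ref{sec:single} rely on $R$ only through Theorem~\ref{thm:value} and Lemma~\ref{lem:smear}, so their bounds also hold for this variant.
\end{remark}

\section{The relaxation gap}\label{sec:gap}

By Theorem~\ref{thm:value} it remains to compare $E$ with $E_\infty$.
We do so first for arbitrary tasks on a given set and then for tasks with a single source.
Finally we compute the exact limit of $R$ for the Steiner problem with dense terminals.

Note that $\Lambda_\tau(K)=\sup_m\sigma(m)/\sigma(Km)$ is a supremum of continuous nondecreasing functions of $K$.
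It is thus nondecreasing and left-continuous on $[1,\infty]$.
Monotonicity of $\tau$ implies $\Lambda_\tau(\lambda K)\leq\lambda\Lambda_\tau(K)$ for $\lambda\geq1$.
Moreover, $\Lambda_\tau(\infty)=\sup\sigma/\inf\sigma$.

\begin{example}[Branched transport, urban planning, and Steiner tree]\label{ex:lambda}
We have
\[
\Lambda_{\tau^{\mathrm{bt}}}(K)=K^{1-\alpha},\qquad
\Lambda_{\tau^{\mathrm{up}}}(K)=\frac{aK}{a+K-1},\qquad
\Lambda_{\tau^{\mathrm{st}}}(K)=K.
\]
For urban planning, $\sigma(m)/\sigma(Km)$ is nondecreasing up to $m=b/(a-1)$ and nonincreasing afterwards.
\end{example}

\subsection{Construction of networks by rounding}\label{sec:rounding}

To turn a decomposition of $\mu$ into a network, we quantize the associated image.
This bundles the flux but leaves a rounding error on the cut, so we place the cut on a Steiner minimal tree.
The following comparison argument is standard.

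\begin{lemma}[Density of Steiner trees]\label{lem:density}
Let $T$ be a Steiner minimal tree of a finite set $X$ with $\#X\geq2$.
Every convex polygon $P$ satisfies $\hd^1(T\cap\inter P)\leq(\kappa(X)+4)\diam P$.
\end{lemma}
\begin{proof}
Assume that $T$ meets $\inter P$. Then $(T\setminus\inter P)\cup\partial P$ is connected.
If $X\cap P\neq\emptyset$, add a Steiner minimal tree of $X\cap P$ and join it to $\partial P$ by a segment of length at most $\frac12\diam P$.
The result is a compact connected set containing $X$.
Minimality of $T$ yields $\hd^1(T\cap\inter P)\leq(\pi+\kappa(X)+\frac12)\diam P$.
\end{proof}

\begin{proposition}[Cost versus content]\label{prop:rounding}
Every task $\mu\neq0$ with terminals $X\subset\overline\Omega$ satisfies
\[
E(\mu)\leq10\,\Lambda_\tau(\kappa(X))\,E_\infty(\mu).
\]
\end{proposition}
\begin{proof}
Write $\kappa=\kappa(X)\geq1$, and choose the backward flux on a Steiner minimal tree $T$ of $X$.
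Consider a decomposition of $\mu$ with the data \eqref{eq:data}, and let $u$ be the polygonal image with $\flux_u=\sum_i\flux_i$.
Put $h_i=c_i/\kappa$ and $h(x)=\max\{h_i\mid x\in P_i\}$, with $h(x)=0$ if $x$ lies in no $P_i$.
For $\xi$ uniformly distributed on $[0,1)$ define the random polygonal image
\[
\tilde u=h\lfloor u/h+\xi\rfloor-h\xi\quad\text{where }h>0,\qquad\tilde u=u\quad\text{where }h=0.
\]
It satisfies $u-h\leq\tilde u\leq u$, and $\dive\flux_{\tilde u}=\mu$.

Let $e$ be a segment of the skeleton.
Let $m_i$, $m=\sum_im_i$, and $\tilde m$ be the signed masses of $\flux_i$, $\flux_u$, and $\flux_{\tilde u}$ on $e$.
If $e$ lies in no $P_i$, then $\tilde m=m=0$.
Otherwise let $j$ maximize $h_j$ among the indices with $e\subset P_j$.
Since the polygons are closed, $h\leq h_j$ on both sides of $e$.
Since $m_i=0$ unless $e\subset P_i$, we also have $\sigma(h_j)|m|\leq\sum_i\sigma(h_i)|m_i|$.
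Set $N_j=\partial P_j\cup(T\cap P_j)$.
\begin{itemize}
\item If $e\subset N_j$, we use $|\tilde m-m|\leq h_j$. By \eqref{eq:tangent}, $\tau(|\tilde m|)\leq\tau(h_j)+\sigma(h_j)|m|$.
\item If $e\not\subset N_j$, then $h=h_j$ on both sides of $e$, and $e$ is not part of the cut.
Hence $m=u^+-u^-$ and $\tilde m=h_j(\lfloor u^+/h_j+\xi\rfloor-\lfloor u^-/h_j+\xi\rfloor)$.
This random variable lies in $h_j\Z$, does not change sign, and has mean $m$. By \eqref{eq:bulk}, $\Ex\,\tau(|\tilde m|)\leq\sigma(h_j)|m|$.
\end{itemize}
Lemma~\ref{lem:density} gives $\hd^1(N_i)\leq(\kappa+8)d_i$, and $\|\flux_i\|_\M=\kappa h_id_i$. Summation over $e$ thus leads to
\[
E(\mu)\leq\Ex\,\E(\flux_{\tilde u})\leq\sum_i\big(\sigma(h_i)\|\flux_i\|_\M+\tau(h_i)\hd^1(N_i)\big)
\leq10\sum_id_i\,\kappa\tau(h_i)\leq10\,\Lambda_\tau(\kappa)\sum_id_i\tau(c_i).
\]
The claim follows by taking the infimum over all decompositions.
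\end{proof}

\subsection{The gap on a given set}

Our lower bounds on the true cost use the moats familiar from combinatorial optimization, see for instance \cite{GW}.

\begin{lemma}[Moat bound]\label{lem:moat}
Let $Y\subset\R^2$ be finite and nonempty, and let $\mathcal A_r$ be the set of connected components of $\{\dist(\cdot,Y)\leq r\}$.
Every discrete mass flux $\flux$ with divergence $\mu$ satisfies
\[
\E(\flux)\geq\int_0^\infty\sum_{A\in\mathcal A_r}\tau(|\mu(A)|)\dd r.
\]
\end{lemma}
\begin{proof}
By subadditivity, $\tau(|\mu(A)|)$ is at most the sum of $\tau(|m_e|)$ over the edges with exactly one endpoint in $A$.
Each of these edges meets $\partial A$, and the sets $\partial A$ are disjoint subsets of $\{\dist(\cdot,Y)=r\}$.
Hence the integrand is at most $\sum_e\tau(|m_e|)\,\#(e\cap\{\dist(\cdot,Y)=r\})$.
As $\dist(\cdot,Y)$ is $1$-Lipschitz, the last factor has integral at most $\hd^1(e)$.
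\end{proof}

Before the general result we give an example which only needs Lemmas~\ref{lem:smear} and~\ref{lem:moat}.

\begin{example}[Checkerboard]
Let $n$ be even, $[1,n]^2\subset\Omega$, and $\mu=\sum_{i,j=1}^n(-1)^{i+j}\delta_{(i,j)}$.
Pairing horizontal neighbours gives a flux of total variation $n^2/2$ and cost $\tau(1)n^2/2$.
It is optimal by Lemma~\ref{lem:moat} with $Y=\spt\mu$ and $r<\frac12$.
Lemma~\ref{lem:smear} with this flux, $P_1=[1,n]^2$, and $c_1=n/8$ gives $R(\mu)\leq8n\,\tau(n/8)$. For $\tau(m)=m^\alpha$ we obtain
\[
E(\mu)/R(\mu)\geq\tfrac12(n/8)^{1-\alpha}.
\]
\end{example}

\begin{theorem}[Relaxation gap]\label{thm:gap}
For every transportation cost $\tau$ and every set $S\subset\overline\Omega$ with at least two points, the quantities \eqref{eq:quantities} satisfy
\[
\tfrac1{17}\,\Lambda_\tau(\kappa(S))\leq\gap_\tau(S)\leq400\,\Lambda_\tau(\kappa(S)).
\]
\end{theorem}
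\begin{proof}
The upper bound follows from Proposition~\ref{prop:rounding} and Theorem~\ref{thm:value}.
Together with Lemma~\ref{lem:moat} these also show $R(\mu)>0$ for $\mu\neq0$.

For the lower bound let $X\subset S$ be finite with $d=\diam X>0$, and let $m>0$.
Take a minimum spanning tree of $X$ with edges $[x_i,y_i]$ and total length $L\geq\ell(X)$, and put $K=L/d$.
With independent uniform signs $\epsilon_i\in\{\pm1\}$ define the random task
\[
\mu=m\sum_i\epsilon_i(\delta_{x_i}-\delta_{y_i}).
\]
It does not vanish at the leaves of the tree, and $W_1(\mu)\leq mL$.
By Theorem~\ref{thm:value}, every choice of signs satisfies
\[
R(\mu)\leq(1+\pi)H(\mu)\leq(1+\pi)\,d\,\tau(Km).
\]
Now apply Lemma~\ref{lem:moat} with $Y=X$.
By Kruskal's algorithm, $\#\mathcal A_r-1$ is the number of tree edges longer than $2r$, so that
\begin{equation}\label{eq:kruskal}
\int_0^\infty(\#\mathcal A_r-1)\dd r=L/2.
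\end{equation}
If $\#\mathcal A_r\geq2$ and $A\in\mathcal A_r$, at least one tree edge has exactly one endpoint in $A$.
Thus $\mu(A)/m$ is a nonempty sum of independent uniform signs, and $|\mu(A)|\geq m$ with probability at least $\frac12$.
Hence the expectation of $E(\mu)$ is at least $\tau(m)L/4$, and for some choice of signs
\[
\frac{E(\mu)}{R(\mu)}\geq\frac1{4(1+\pi)}\,\frac{K\tau(m)}{\tau(Km)}.
\]
Since $4(1+\pi)<17$ and $m$ was arbitrary, $17\gap_\tau(S)\geq\Lambda_\tau(K)\geq\Lambda_\tau(\ell(X)/d)$.
We conclude by taking the supremum over $X$ and using the left-continuity of $\Lambda_\tau$.
\end{proof}

By an \emph{Ahlfors regular curve} we mean a compact connected set $\Sigma\subset\R^2$ for which there is a constant $C$ with $\hd^1(\Sigma\cap B_r(x))\leq Cr$ for all $x$ and $r$.
Subsets of such curves are a classical object of quantitative rectifiability, compare \cite{Jo}.

\begin{corollary}[Sets with bounded gap]\label{cor:ahlfors}
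Let $S\subset\overline\Omega$ have at least two points.
If $S$ lies on the boundary of a bounded convex set, then $\gap_\tau(S)\leq400\pi$ for every $\tau$.
If $\sup\sigma/\inf\sigma=\infty$, as for $\tau^{\mathrm{bt}}$ and $\tau^{\mathrm{st}}$, then $\gap_\tau(S)<\infty$ if and only if $S$ is contained in an Ahlfors regular curve.
\end{corollary}
\begin{proof}
In the first case every finite $X\subset S$ lies on $\partial\conv X$, so that $\kappa(S)\leq\pi$, and $\Lambda_\tau(\pi)\leq\pi$.
For the second claim we have to show that $\kappa(S)<\infty$ characterizes the subsets of Ahlfors regular curves.

Let $S\subset\Sigma$ for such a curve. Let $X\subset S$ be finite, and let $x\in X$ be an endpoint of a diameter $d>0$ of $X$.
Then $(\Sigma\cap B_d(x))\cup\partial B_d(x)$ is compact and connected and contains $X$. Hence $\ell(X)\leq(C+2\pi)d$.

Conversely let $\kappa(S)<\infty$. Take increasing finite subsets of $S$ with dense union, and let $T_n$ be Steiner minimal trees for them.
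By Blaschke's theorem a subsequence converges in the Hausdorff distance to a compact connected set $\Sigma\supset S$.
Along it, Go\l\k{a}b's theorem gives $\hd^1(\Sigma\cap U)\leq\liminf_n\hd^1(T_n\cap U)$ for every open set $U$ (see \cite[\S\,3]{DT}).
Taking for $U$ an open square of side $3r$ centred at $x$, we obtain $\hd^1(\Sigma\cap B_r(x))\leq5(\kappa(S)+4)r$ from Lemma~\ref{lem:density}.
\end{proof}

\begin{corollary}[Gap for a given number of terminals]\label{cor:N}
Let $N\geq2$. The supremum of $E(\mu)/R(\mu)$ over all nonzero tasks with at most $N$ terminals in $\overline\Omega$ lies between $\frac1{51}\Lambda_\tau(\sqrt N)$ and $2400\,\Lambda_\tau(\sqrt N)$.
Up to universal constants it thus equals $N^{(1-\alpha)/2}$ for $\tau^{\mathrm{bt}}$, $\min\{a,\sqrt N\}$ for $\tau^{\mathrm{up}}$, and $\sqrt N$ for $\tau^{\mathrm{st}}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:gap} and Example~\ref{ex:lambda} it suffices to verify the classical fact (compare \cite{Few})
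that $\kappa(X)\leq6\sqrt N$ for all sets $X$ of at most $N$ points and $\kappa(X)\geq\sqrt N/3$ for some such set in $\Omega$.

Let $Y=X$ have diameter $d$. For $r\geq d/2$ we have $\#\mathcal A_r=1$.
For $r<d/2$ each component contains a disc of radius $r$, and all of them lie in one disc of radius $3d/2$.
Thus \eqref{eq:kruskal} gives $\ell(X)\leq2\int_0^\infty\min\{N,(\frac{3d}{2r})^2\}\dd r=6d\sqrt N$.

For $N<4$ we simply use $\kappa\geq1$. Otherwise take an $n\times n$ grid of small spacing $h$ with $n=\lfloor\sqrt N\rfloor$.
A connected set through the grid has length at least $h/2$ in each open disc of radius $h/2$ around a grid point.
Hence $\kappa\geq n^2/(2\sqrt2(n-1))\geq(n+1)/3\geq\sqrt N/3$.
\end{proof}

\subsection{Tasks with a single source}\label{sec:single}

The tasks used above mix sources and sinks. Irrigation problems have only one source, and for them the answer is different.
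For a task with a single source $x_0$, that is, $\mu=\|\mu_-\|_\M\delta_{x_0}-\mu_-\neq0$, and for an integer $n\geq0$ we set
\[
E_{\mathrm{rad}}(\mu)=\int_0^\infty\tau\big(\mu_-(\R^2\setminus B_r(x_0))\big)\dd r,\qquad
I_\tau(n)=\sup_{m>0}\sum_{k=0}^n\frac{2^k\tau(4^{-k}m)}{\tau(m)}.
\]
The first quantity is the bound from Lemma~\ref{lem:moat} for $Y=\{x_0\}$. It only depends on the distances of the sinks from the source.

\begin{theorem}[Value and gap for a single source]\label{thm:single}
Let $\tau$ be a transportation cost.
\begin{enumerate}
\item[(a)] Every task $\mu$ in $\overline\Omega$ with a single source satisfies $\frac1{40}E_{\mathrm{rad}}(\mu)\leq R(\mu)\leq34\,E_{\mathrm{rad}}(\mu)$.
\item[(b)] The supremum of $E(\mu)/R(\mu)$ over all such tasks with at most $N=4^n$ sinks lies between $\frac1{768}I_\tau(n)$ and $640\,I_\tau(n)$.
\end{enumerate}
For $\tau^{\mathrm{bt}}$ with fixed $\alpha$ and $N\to\infty$, this supremum is of order $N^{1/2-\alpha}$ if $\alpha<\frac12$, of order $\log N$ if $\alpha=\frac12$, and bounded if $\alpha>\frac12$.
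\end{theorem}
\begin{proof}
(a) Let $\nu\neq0$ be any task and $d=\diam\spt\nu$.
The function $r\mapsto|\nu(B_r(x_0))|$ vanishes outside an interval of length $d$.
Its integral is at most $W_1(\nu)$, by Lemma~\ref{lem:moat} for the linear cost.
Jensen's inequality gives $\int_0^\infty\tau(|\nu(B_r(x_0))|)\dd r\leq H(\nu)$, and by subadditivity $E_{\mathrm{rad}}(\mu)\leq E_\infty(\mu)$.

Conversely, for $j\in\Z$ let $\mu_j$ be the task of supplying from $x_0$ the sinks $x$ with $2^j<|x-x_0|\leq2^{j+1}$, and let $M_j$ be their total mass.
Then $H(\mu_j)\leq2^{j+2}\tau(M_j)$, while the integrand of $E_{\mathrm{rad}}$ is at least $\tau(M_j)$ on $[2^{j-1},2^j]$. Hence
\begin{equation}\label{eq:annuli}
E_\infty(\mu)\leq\sum_j2^{j+2}\tau(M_j)\leq8E_{\mathrm{rad}}(\mu),
\end{equation}
and (a) follows from Theorem~\ref{thm:value}.

(b) For the upper bound we use the dyadic tree of \cite{Xia} in the square of side $D=2^{j+2}$ centred at $x_0$.
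In step $k=1,\ldots,n$ the mass of $\mu_j$ is moved to the midpoints of the $4^k$ dyadic subsquares of generation $k$, along edges of length at most $2^{-k}D$.
By concavity this costs at most $2^kD\tau(4^{-k}M_j)$.
A last step reaches the sinks along at most $4^n$ edges of length at most $2^{-n}D$ and costs at most $2^nD\tau(4^{-n}M_j)$.
Thus $E(\mu_j)\leq2I_\tau(n)2^{j+2}\tau(M_j)$.
With \eqref{eq:annuli} and (a) we get $E(\mu)\leq16I_\tau(n)E_{\mathrm{rad}}(\mu)\leq640I_\tau(n)R(\mu)$.

For the lower bound take a square of side $D$ in $\Omega$.
Put a source of mass $m$ at a corner and a sink of mass $4^{-n}m$ at the midpoint of each subsquare of generation $n$.
Then $R(\mu)\leq(1+\pi)H(\mu)\leq(1+\pi)\sqrt2D\tau(m)\leq6D\tau(m)$.
Let $\flux$ be a discrete mass flux with divergence $\mu$, let $0\leq k\leq n$, and let $Y$ consist of the midpoints of generation $k$.
For $\frac38<2^kr/D<\frac12$ the set $\mathcal A_r$ consists of $4^k$ discs, none of which contains the source.
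Each disc contains the closed concentric square of side $2^{-k-1}D$, and thus at least a quarter of the sinks of its subsquare.
Lemma~\ref{lem:moat} gives
\[
\E(\flux)\geq4^k\,\frac{2^{-k}D}8\,\tau(4^{-k-1}m)\geq\frac D{32}\,2^k\tau(4^{-k}m).
\]
This holds for every transportation cost.
For a truncated cost $\min\{\cdot,c\}$, the terms $2^k\tau(4^{-k}m)=\min\{2^{-k}m,2^kc\}$ add up to at most four times the largest one. For these costs we thus have
\begin{equation}\label{eq:linear}
\E(\flux)\geq\frac D{128}\sum_{k=0}^n2^k\tau(4^{-k}m).
\end{equation}
For fixed $\flux$, both sides of \eqref{eq:linear} are linear in $\tau$ and involve only finitely many of its values.
On a finite set, any transportation cost agrees with a piecewise linear one that is eventually constant, that is, with a nonnegative combination of truncated costs.
Therefore \eqref{eq:linear} holds for all $\tau$.
Taking the infimum over $\flux$, dividing by $6D\tau(m)$, and taking the supremum over $m$ proves (b).

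Finally, $I_{\tau^{\mathrm{bt}}}(n)=\sum_{k=0}^n2^{k(1-2\alpha)}$.
\end{proof}

\subsection{The Steiner problem with dense terminals}

For a task with a single source, every proper nonempty subset of the terminals has nonzero net mass.
For the Steiner cost we therefore have $E(\mu)=\ell(\spt\mu)$, which diverges as the terminals fill $\Omega$.
In this regime the limit of the relaxed cost can be computed exactly.

\begin{theorem}[Limit for dense terminals]\label{thm:steiner}
Let $\tau=\tau^{\mathrm{st}}$, and let $\mu_n$ be tasks with a single source whose supports $X_n\subset\overline\Omega$ converge to $\overline\Omega$ in the Hausdorff distance. Then
\[
\lim_{n\to\infty}R(\mu_n)=\hd^1(\partial\Omega).
\]
Moreover, let $\flux_n$ be arbitrary discrete mass fluxes in $\overline\Omega$ with divergence $\mu_n$.
Then there are $v_n\in\C$ with $\G(v_n)-R(\mu_n)\to0$ such that each superlevel set $\{v_n>t\}$, $0<t<1$,
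is the subgraph of a polygonal image whose flux equals $\flux_n$ in the interior of $\conv\spt\flux_n$.
\end{theorem}
\begin{proof}
Write $\flux_n=\flux_{u_n}$, and apply Lemma~\ref{lem:smear} to this single flux with $P_n=\conv\spt\flux_n$ and $c_n=n\|\flux_n\|_\M$.
The resulting function $v_n$ satisfies
\[
R(\mu_n)\leq\G(v_n)\leq\hd^1(\partial P_n)+\tfrac1n\leq\hd^1(\partial\Omega)+\tfrac1n,
\]
and $\{v_n>t\}$ is the subgraph of $u_n+(1-t)c_n\chi_{P_n}$.
It thus remains to show $\liminf_nR(\mu_n)\geq\hd^1(\partial\Omega)$.

We first note that every profile $F$ satisfies
\begin{equation}\label{eq:dichotomy}
\|F(\cdot+m)-F\|_\tau+\|F-1_t\|_\tau\geq1\qquad\text{for all }m\neq0\text{ and }t\in\R.
\end{equation}
Indeed, let $F$ be the profile of $Z$ and $p=\Prob(Z=t)$. By translation invariance we may assume $m>0$.
Then $F-F(\cdot+m)\geq p$ almost everywhere on $(t-m,t)$, so the first term is at least $p$ by Lemma~\ref{lem:profiles}(b).
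For the second term we test with the admissible functions $(\chi_{(t,t+\eta)}-\chi_{(t-\eta,t)})/\eta$.
As $\eta\to0$ we obtain the lower bound $\Prob(Z>t)+\Prob(Z<t)=1-p$.

Fix a convex polygon $P$ with nonempty interior, a radius $r>0$ with $P+B_{2r}(0)\subset\Omega$, and $0<h<r/2$.
Let $n$ be so large that each square $Q_x=x+[0,h]^2$ with $x\in P+B_r(0)$ contains some but not all points of $X_n$. Then $\mu_n(Q_x)\neq0$.
Let $v\in\C$ and $\eps<\min\{h,1\}$, and take $F_x$ and $\gamma$ from Lemma~\ref{lem:mollify} for the task $\mu_n$.
Put $D=\diam\Omega+1$ and fix a unit vector $\nu$.
For almost every $x\in P+B_r(0)$, inequality \eqref{eq:upperGradient} applies to the four sides of $Q_x$ and to $[x,x+D\nu]$.
Adding the estimates for the four sides and using \eqref{eq:holonomy}, we find
\[
\|F_x(\cdot+\mu_n(Q_x))-F_x\|_\tau\leq\int_{\partial Q_x}\gamma\dd\hd^1.
\]
Since $F_{x+D\nu}=1_0$, the estimate for the last segment bounds $\|F_x-1_t\|_\tau$ for some $t$. Hence \eqref{eq:dichotomy} implies
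\[
1\leq\int_{\partial Q_x}\gamma\dd\hd^1+\int_{[x,x+D\nu]}\gamma\dd\hd^1.
\]
We use this for $x=y+z$, where $y\in\partial P$, $z\in B_r(0)$, and $\nu$ is the outer normal of $P$ at $y$.
We then integrate over $y$ and average over $z$.
By Fubini's theorem the first term contributes at most $\frac{4h}{\pi r^2}\hd^1(\partial P)\int\gamma\dd x$.
The second contributes at most $\int\gamma\dd x$, because the outer rectangles over the sides of $P+z$ do not overlap.
Letting $\eps\to0$ and taking the infimum over $v$, we obtain
\[
\hd^1(\partial P)\leq\Big(1+\frac{4h}{\pi r^2}\hd^1(\partial P)\Big)R(\mu_n).
\]
Now let $n\to\infty$, then $h\to0$, and finally let $P$ exhaust $\Omega$.
\end{proof}

\section{Discussion}

The restriction to boundary data in \cite{DW} has a substantial role beyond making the image single-valued.
It prevents the terminals from being spread over a two-dimensional region at any scale.
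By Theorem~\ref{thm:gap}, this property decides whether the lifted problem captures the branched transport cost up to a bounded factor.
The experiment in \cite[\S\,3.6]{DW} with a central source and sinks on a circle has $\kappa\leq\pi+1$, so it lies in the bounded regime.
For terminals that fill a region, the lower bounds delivered by the convex problem can fall short by a power of their number.
This concerns the continuous problem, so grid refinement does not remove it.

The proof of Lemma~\ref{lem:smear} only uses that a jump between two profiles costs at most the average of the binary jumps into which it can be decomposed.
Passing to another convex interface energy for the same lifted variable therefore does not help.
Our argument does not apply to the multi-material relaxations of \cite{MM,BOO,BO}, which use a different unknown.

We have not optimized the constants.
In particular, for boundary data we only prove a universal bound on the gap and do not decide when the relaxation is exact.
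Furthermore, our results concern optimal values and, in Theorem~\ref{thm:steiner}, asymptotically optimal solutions.
They leave open how good the networks are that one obtains by thresholding exact minimizers.

\end{document}
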